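\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\noindent{\bf Proof:}\enskip}
{\par\hfill$\blacksquare$\par\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}\enskip}
{\par\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\huge\bf A sharp threshold for the\\[6pt] spectrum of mutual affinities}

\vspace{20pt}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{20pt}

\begin{abstract}
We ask which spectra occur for the Gram matrix of affinities of $K$
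probability measures on $N$ points. For large $N$ and
$K\ge N+5N^{9/10}$, we show that $N-1$ eigenvalues can be prescribed
exactly in a fixed interval $[0,M]$, provided the trace leaves at least
$(1+\varepsilon)\sqrt N$ for the largest one. The threshold $\sqrt N$
is optimal, constant included, when $K/N$ tends to a non-integer
$\tau>1$. We deduce all possible limiting eigenvalue distributions when
$K/N$ has a positive finite limit. For uniformly random measures, each
of them is approximated with probability at least $\re^{-CN^2}$.
\end{abstract}

\section{Introduction}

A probability measure $\bmu=(\mu_1,\ldots,\mu_N)$ on $N$ points becomes
a unit vector when its masses are replaced by their square roots. The
scalar product of two such vectors is the \emph{affinity} of the
measures, which is one minus their squared Hellinger distance. For a
family $\bmu_1,\ldots,\bmu_K$, we collect the vectors in an $N\times K$
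matrix $A$ and form
\begin{equation*}
 A_{\alpha i}:=\sqrt{\mu_{i\alpha}},\qquad G:=A^*A,\qquad S:=AA^*.
\end{equation*}
Fannes and Spincemaille~\cite{fs} proposed the spectrum of the
\emph{Gram matrix} $G$ as a description of the mutual affinity of the
family. We call a list $\lambda_1\ge\cdots\ge\lambda_N$
\emph{attainable} if it is the spectrum of $S$ for some family. Its sum
is then $K$, and up to zeros it is the spectrum of $G$.

Two kinds of families are treated in~\cite{fs}. Degenerate measures
give the lists of non-negative integers. Independent, uniformly
distributed measures with $K/N\to\tau$ give one eigenvalue of order
$N$, while the empirical eigenvalue distribution $\rho_K$ of $G$ tends
to the Marchenko--Pastur law dilated by $1-\pi/4$. It is natural to ask
how much of this picture is forced. Does the positivity of $A$ restrict
the shape of the spectrum, and how large an eigenvalue has to split
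off?

The flat lists, those with $\lambda_2=\cdots=\lambda_N$, are a good
test. If $K=\tau N$ with $\tau$ an integer, we can use every degenerate
measure $\tau$ times, and $\lambda_1=\tau$. If $K/N$ tends to a
non-integer $\tau>1$, we shall find that the least possible value is
\begin{equation}\label{flat}
 \lambda_1=(1+o(1))\sqrt N,
\end{equation}
whatever $\tau$ is. No bounded list costs more than this. For fixed $M$
and $\varepsilon>0$ and for large $N$, \emph{every} list with
$\lambda_1\ge(1+\varepsilon)\sqrt N$, with its other entries in $[0,M]$
and with an integer sum $K\ge N+5N^{9/10}$, is attainable. We do not
treat smaller $K$, and we do not know whether the threshold remains
optimal when $K/N$ tends to an integer.

It follows that the only constraints on a limit of $\rho_K$ are those
coming from the trace and the rank. This also limits the concentration
estimate in~\cite{fs}, which has the form $\exp(-cN^{3/2})$. The
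exponent $3/2$ can be raised to $2$ by a standard argument, but not
further: every neighbourhood of every possible limit has probability at
least $\exp(-CN^2)$.

Without the sign condition on $A$, our question is answered by the
Schur--Horn theorem: for $K\ge N$, all non-negative lists with sum $K$
occur; see~\cite{cfmps}. If one only asks $G$ to have non-negative
entries and unit diagonal, one gets a case of the symmetric
non-negative inverse eigenvalue problem, surveyed in~\cite{niep}.
Fiedler's sufficient condition~\cite{fie} then reads $\lambda_2\le1$,
which forces $\lambda_1\ge K-N+1$. The closest earlier construction
known to us is that of Soules~\cite{sou}. Ellard and
\v Smigoc~\cite{es} showed that it covers most of the classical
sufficient conditions, and Shaked-Monderer~\cite{sm} showed that it
provides a non-negative factor $A$ with no more rows than its rank. For
the flat lists in~(\ref{flat}), however, it needs $\lambda_1$ of order
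$N$. Block designs, where they exist, give flat lists with
$\lambda_1\ge(1-o(1))\sqrt{\tau N}$. Both comparisons are justified at
the end of Section~\ref{below}.

There are three further sections. Section~\ref{above} contains the
construction, Theorem~\ref{exist}. The matching lower bound is
Theorem~\ref{lower} in Section~\ref{below}. In Section~\ref{limits} we
return to random measures and prove Theorem~\ref{laws} on limiting
distributions.

\section{Existence above the threshold}\label{above}

Inequalities and absolute values of vectors and matrices are meant
entry by entry. We write $\|\cdot\|$ for Euclidean and operator norms
and $e_i$ for the standard basis vectors.

\begin{theorem}\label{exist}
 For $M\ge1$ and $\varepsilon>0$ there is an $N_0$ with the following
 property. Let $N\ge N_0$, let
 \begin{equation*}
  \lambda_1\ge(1+\varepsilon)\sqrt N,\qquad
  M\ge\lambda_2\ge\cdots\ge\lambda_N\ge0,
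 \end{equation*}
 and suppose that $K:=\sum_\alpha\lambda_\alpha$ is an integer with
 $K\ge N+5N^{9/10}$. Then there are $K$ probability measures on $N$
 points whose Gram matrix has the eigenvalues
 $\lambda_1,\ldots,\lambda_N$ and $K-N$ further zeros.
\end{theorem}

We shall build a matrix $B$ with
$BB^*=\mathrm{diag}(\lambda_2,\ldots,\lambda_N)$ whose negative entries
are very small and whose columns have length less than one. A positive
term of rank one must then do three things: cover the negative entries,
bring all columns to length one, and add the eigenvalue $\lambda_1$
without moving the others. Changing a single eigenvalue by a term of
rank one is an old device~\cite{bra}. The first lemma shows how to meet
the conditions on the columns at the same time.

\begin{lemma}\label{close}
 For $M\ge1$ and $0<\delta<1$ there is an $\eta>0$ for which the
 following holds. Let $B$ be a real $n\times K$ matrix with
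 $\|B\|^2\le M$ and with columns of length less than one. Put
 \begin{equation*}
  h_i:=(1-\|Be_i\|^2)^{1/2},\qquad \lambda:=\|h\|^2=K-\Tr BB^*.
 \end{equation*}
 Suppose that a unit vector $u\in\R^n$ and a vector $g\in\R^K$ satisfy
 \begin{itemize}
  \item[(i)] $B\ge-(1-\delta)\,uh^*$,
  \item[(ii)] $|Bh|\le\eta\lambda u$ and $|B^*u|\le\eta h$,
  \item[(iii)] $u_\alpha\ge\eta^{-1}\lambda^{-3/2}$ for all $\alpha$,
  \item[(iv)] $Bg=0$, $0\le g\le2h$ and $\|g\|=\|h\|$.
 \end{itemize}
 Then there is an $(n+1)\times K$ matrix $A\ge0$ with unit columns such
 that the spectrum of $AA^*$ consists of $\lambda$ and the eigenvalues
 of $BB^*$.
\end{lemma}

\begin{proof}
Implied constants depend only on $M$ and $\delta$, and $\eta$ is taken
small in terms of these. By~(iii), $\lambda^{-3/2}\le\eta$.

We first rotate $B$ so that its columns become orthogonal to a positive
vector. With $c:=1-\delta/2$ and $s:=\sqrt{1-c^2}$, set
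\begin{equation*}
 v:=\begin{pmatrix}cu\\ s\end{pmatrix},\qquad
 V:=\begin{pmatrix}I-(1-s)uu^*\\ -cu^*\end{pmatrix},\qquad C:=VB.
\end{equation*}
One checks that $V^*V=I$ and $v^*V=0$, so $V$ is an isometry onto
$v^\perp$. Conditions (i) and (ii) give
\begin{equation}\label{Cbounds}
 C\ge-(1-\delta/2)\,vh^*,\qquad |Ch|\le O(\eta)\lambda v.
\end{equation}
The first inequality implies $|C|\le C+2vh^*$ and hence $|C|^*v\le2h$.

Next consider the set
\begin{equation*}
 \mathcal P:=\Bigl\{p\in\R^K \Bigm| 0\le p_i\le4h_i^2,\
 \sum_ip_i=\lambda,\ \|\sqrt p-h\|\le24M\lambda^{-1/2}\Bigr\}.
\end{equation*}
It is compact and contains $(h_i^2)_i$. It is convex because
$(\sqrt{p_i}-h_i)^2$ is a convex function of $p_i$. Let
$p\in\mathcal P$ and $k:=\sqrt p$. The entries of $C(k-h)$ are
$O(\lambda^{-1/2})$. Using (iii), (\ref{Cbounds}) and then
$|C|^*v\le2h$, we get
\begin{equation}\label{Ck}
 |Ck|\le O(\eta)\lambda v,\qquad |C^*Ck|\le O(\eta)\lambda h.
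\end{equation}
The vectors $g$ and $k$ are non-negative and have squared length
$\lambda$. Therefore
\begin{equation*}
 \gamma:=\frac{2(g+k)}{\|g+k\|^2}
 \quad\text{satisfies}\quad 0\le\gamma\le\frac{4h}{\lambda},
\end{equation*}
and $R:=I-(g+k)\gamma^*$ is an orthogonal reflection with $Rk=-g$. As
$Cg=0$, we have $CR=C-(Ck)\gamma^*$ and $CRk=0$. Define a continuous
map $\Phi$ on $\mathcal P$ by
\begin{equation*}
 \Phi(p)_i:=1-\|CRe_i\|^2
 =h_i^2+2\gamma_i(C^*Ck)_i-\gamma_i^2\|Ck\|^2.
\end{equation*}
Since $R$ is orthogonal, $\sum_i\Phi(p)_i=\lambda$. Moreover,
\begin{equation}\label{Phi}
 \frac{|\Phi(p)_i-h_i^2|}{h_i}\le
 \frac{8\,|(C^*Ck)_i|}{\lambda}+\frac{16Mh_i}{\lambda}.
\end{equation}
By~(\ref{Ck}), the right-hand side is at most $\delta h_i/4$ for small
$\eta$, so $0\le\Phi(p)_i\le4h_i^2$. Viewed as a vector, the right-hand
side has length at most $24M\lambda^{-1/2}$. The left-hand side
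dominates $|\sqrt{\Phi(p)_i}-h_i|$. Thus $\Phi$ maps $\mathcal P$ into
itself, and Brouwer's theorem provides a fixed point. At this point
$k\ge(1-\delta/4)h$.

With the corresponding $k$ and $R$, put $A:=CR+vk^*$. Since $v^*C=0$,
the $i$th column has squared length $\|CRe_i\|^2+p_i=1$. Since $CRk=0$,
\begin{equation*}
 AA^*=VBB^*V^*+\lambda vv^*,
\end{equation*}
which has the required spectrum. Finally, (\ref{Cbounds})
and~(\ref{Ck}) give
\begin{equation*}
 A=C-(Ck)\gamma^*+vk^*\ge\bigl(\delta/4-O(\eta)\bigr)\,vh^*\ge0.
\end{equation*}
\end{proof}

The matrix $B$ will come from the affine plane $\F_q^2$, with $q$
prime. We call the $q$ sets $\{x\}\times\F_q$ \emph{verticals}, and
reserve the word \emph{line} for the $q^2$ graphs of affine functions.
Every point lies on $q$ lines. Two distinct points lie on one common
line if their verticals differ, and on none otherwise. A \emph{cell} is
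a non-empty subset of a vertical. Consider disjoint cells, the
$\alpha$th having $t_\alpha$ points and lying on the vertical
$x_\alpha$. Let $\chi_{\alpha\ell}$ be $1$ if the line $\ell$ meets
this cell and $0$ otherwise. Counting lines gives
$\sum_\ell\chi_{\alpha\ell}=qt_\alpha$ and
\begin{equation}\label{plane}
 \sum_\ell\Bigl(\frac{\chi_{\alpha\ell}}{t_\alpha}-\frac1q\Bigr)
 \Bigl(\frac{\chi_{\beta\ell}}{t_\beta}-\frac1q\Bigr)
 =\frac q{t_\alpha}\,\delta_{\alpha\beta}-\delta_{x_\alpha x_\beta}.
\end{equation}
This is a centred form of the classical identity for the incidence
matrix of a design; compare~\cite{bose}.

\medskip
\begin{proofof}{Theorem~\ref{exist}}
We may assume $\varepsilon\le1$, and put $\theta:=\varepsilon/3$. All
asymptotic estimates refer to $N\to\infty$ with $M$ and $\varepsilon$
fixed, and are uniform in the list. The index $\alpha$ runs from $2$ to
$N$. For large $x$, the interval $[x,x+x^{2/3}]$ contains a
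prime~\cite{ing}. We can therefore choose primes $q$ and $r$ with
\begin{equation*}
 \sqrt N+N^{2/5}\le q\le\sqrt N+2N^{2/5},\qquad
 r^2=(1+\theta+o(1))\,q.
\end{equation*}
For large $N$ we have $N\le q^2-q^{9/5}$ and $\lambda_1\ge q$.

\smallskip
\emph{Splitting the eigenvalues.}
Put $\kappa:=1-q^{-5/4}$ and start with $d_\alpha:=\lambda_\alpha$. As
long as $D:=\sum_\alpha d_\alpha$ exceeds $q^2-\theta q$, some
$d_\alpha$ exceeds $1$, and we subtract $\kappa$ from it. We end with
\begin{equation*}
 \lambda_\alpha=d_\alpha+\kappa m_\alpha,\qquad
 0\le d_\alpha\le M,\qquad D\le q^2-\theta q,
\end{equation*}
where the $m_\alpha$ are integers in $[0,2M]$. Either
$m:=\sum_\alpha m_\alpha$ vanishes, or $D>q^2-\theta q-1$.

\smallskip
\emph{The matrix $B$.}
In Lemma~\ref{place} below we assign disjoint cells to the indices
$\alpha$. Their sizes satisfy $t_\alpha\le\sqrt q$, those with
$t_\alpha>1$ lie on $O(q^{3/4})$ verticals, and
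\begin{equation}\label{balance}
 \sum_\alpha\chi_{\alpha\ell}\frac{d_\alpha}{t_\alpha}=\frac Dq+o(1)
 \qquad\text{uniformly in }\ell.
\end{equation}
Set $z_\alpha:=(d_\alpha t_\alpha/q)^{1/2}$, which is $O(q^{-1/4})$. A
line meets at most one cell on each vertical, and the cells with
$t_\alpha>1$ cover $O(q^{7/4})$ points. Hence
\begin{equation}\label{rough}
 \sum_\alpha\chi_{\alpha\ell}\,d_\alpha=\frac Dq+O(q^{3/4}),\qquad
 \frac Dq\le\|z\|^2\le\frac Dq+O(q^{3/4}).
\end{equation}
The numbers $\sigma_x:=\sum_{\alpha:\,x_\alpha=x}z_\alpha^2$ lie in
$[0,M]$ and their sum is at most $(1+o(1))q$. For these numbers,
Lemma~\ref{second} supplies a matrix $Q$ with $q$ orthonormal rows and
$J=(1+\theta+o(1))q$ columns. The row and column sums of $|Q|$ are
$O(q^{1/4})$, and
\begin{equation}\label{Q}
 Q_{xj}\ge-q^{-3/4},\qquad
 \sum_x\sigma_xQ_{xj}^2\le\frac1{1+\theta}+o(1).
\end{equation}

We give $B$ columns of four types:
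\begin{enumerate}
 \item for each line $\ell$, the column
 $B_{\alpha\ell}:=z_\alpha(\chi_{\alpha\ell}/t_\alpha-1/q)$;
 \item for $j=1,\ldots,J$, the column
 $B_{\alpha j}:=z_\alpha Q_{x_\alpha j}$;
 \item for each $\alpha$, $m_\alpha$ copies of $\sqrt\kappa\,e_\alpha$;
 \item zero columns, to bring the total to $K$.
\end{enumerate}
This requires $q^2+J+m\le K$. If $m=0$, it follows from
$K\ge N+5N^{9/10}$. Otherwise it follows from
\begin{equation*}
 K=\lambda_1+D+\kappa m\ge q^2+m+(1+2\theta-o(1))\,q.
\end{equation*}
By~(\ref{plane}), the columns of type~1 contribute
$d_\alpha\delta_{\alpha\beta}-z_\alpha z_\beta\delta_{x_\alpha x_\beta}$
to $(BB^*)_{\alpha\beta}$. Those of type~2 cancel the second term, and
those of type~3 add $\kappa m_\alpha\delta_{\alpha\beta}$. Thus
\begin{equation*}
 BB^*=\mathrm{diag}(\lambda_2,\ldots,\lambda_N),\qquad
 K-\Tr BB^*=\lambda_1.
\end{equation*}
It remains to verify the hypotheses of Lemma~\ref{close}, with a fixed
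$\delta$ and with $\eta=o(1)$.

\smallskip
\emph{The vectors $h$ and $u$.}
By (\ref{balance}) and~(\ref{rough}), a column of type~1 has squared
length
\begin{equation*}
 \frac1q\sum_\alpha\chi_{\alpha\ell}\frac{d_\alpha}{t_\alpha}
 -\frac2{q^2}\sum_\alpha\chi_{\alpha\ell}\,d_\alpha+\frac{\|z\|^2}{q^2}
 =\frac D{q^2}\Bigl(1-\frac1q\Bigr)+o\Bigl(\frac1q\Bigr).
\end{equation*}
This means that
\begin{equation}\label{hline}
 h_\ell^2=b+o\Bigl(\frac1q\Bigr),\qquad
 b:=1-\frac D{q^2}\Bigl(1-\frac1q\Bigr)\ge\frac{1+\theta-o(1)}q.
\end{equation}
On columns of type~2, $h$ is bounded away from zero by~(\ref{Q}). It
equals $q^{-5/8}$ on type~3 and $1$ on type~4. We take
\begin{equation*}
 w_\alpha:=z_\alpha+q^{-2/3},\qquad u:=w/\|w\|.
\end{equation*}
From~(\ref{rough}) we obtain
\begin{equation}\label{w}
 \max\Bigl(\tfrac12q^{1/3},\sqrt{D/q}\Bigr)\le\|w\|
 \le(1+o(1))\sqrt q.
\end{equation}

\smallskip
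\emph{Condition (i).}
For type~1 we have $B_{\alpha\ell}\ge-z_\alpha/q$, whereas
$u_\alpha h_\ell\ge(\sqrt{1+\theta}-o(1))z_\alpha/q$. For type~2 we have
$B_{\alpha j}\ge-z_\alpha q^{-3/4}$, whereas $u_\alpha h_j$ is at least
a positive constant times $z_\alpha q^{-1/2}$. The other columns are
non-negative. So any fixed $\delta>0$ with
$(1-\delta)\sqrt{1+\theta}>1$ will do.

\smallskip
\emph{Condition (ii).}
The entries of type~1 in row $\alpha$ add up to zero, and their
absolute values to at most $2qz_\alpha$. By~(\ref{hline}),
$h_\ell-\sqrt b=o(q^{-1/2})$. Adding the contributions of the first
three types, we find
\begin{equation*}
 |(Bh)_\alpha|\le o(\sqrt q)\,z_\alpha+O(q^{1/4})\,z_\alpha
 +O(q^{-5/8})=o(\sqrt q\,w_\alpha)=o(\lambda_1u_\alpha).
\end{equation*}
For the second inequality we need $(B^*w)_i=o(\|w\|h_i)$, which is
trivial for type~4.

For type~1, (\ref{rough}) gives
\begin{equation*}
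 (B^*z)_\ell=\frac1q\Bigl(\sum_\alpha\chi_{\alpha\ell}\,d_\alpha
 -\|z\|^2\Bigr)=O(q^{-1/4}).
\end{equation*}
Also $\sum_\alpha|B_{\alpha\ell}|\le\sqrt{Mq}+\|z\|=O(\sqrt q)$, so
$(B^*w)_\ell=O(q^{-1/6})$. On the other hand, $\|w\|h_\ell$ is bounded
away from zero. For $D\ge q^2/2$ this follows from $\|w\|^2\ge q/2$,
and for $D<q^2/2$ from $b\ge1/2$.

For type~2, each vertical $x$ satisfies
$\sum_{\alpha:\,x_\alpha=x}z_\alpha w_\alpha\le M+q^{-2/3}\sqrt{Mq}=O(1)$.
Hence $(B^*w)_j=O(q^{1/4})$, which is $o(\|w\|)$ by~(\ref{w}).

Columns of type~3 occur only when $D\ge q^2/2$. For them,
$(B^*w)_i=O(q^{-1/4})$ and $\|w\|h_i\ge q^{-1/8}/2$.

\smallskip
\emph{Conditions (iii) and (iv).}
We have $u_\alpha\ge(1-o(1))q^{-7/6}$ and
$\lambda_1^{-3/2}\le q^{-3/2}$, which gives~(iii). Let $g_0$ equal
$\sqrt b$ on type~1, $1$ on type~4 and $0$ elsewhere. Then $Bg_0=0$,
$g_0\le(1+o(1))h$ and $\|g_0\|^2\ge(1+\theta-o(1))q$. Consequently,
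\begin{equation*}
 \|h\|^2\le\|g_0\|^2+o(q)+J+mq^{-5/4}\le(2+o(1))\|g_0\|^2,
\end{equation*}
and $g:=\|h\|\,g_0/\|g_0\|$ satisfies~(iv).

Lemma~\ref{close} now yields an $N\times K$ matrix $A$. The squares of
the entries in its columns are the required measures.
\end{proofof}

Two lemmas were postponed. Both rest on the fact that a line meets
every vertical once, so that a function which is nearly constant on
verticals has nearly the same sum along all lines. Sorting the values
makes these sums equal up to a bounded error, and this suffices for
Lemma~\ref{second}. The sharp constant in Theorem~\ref{exist} needs the
error $o(1)$ in~(\ref{balance}), which is the reason for using cells
with more than one point.

\begin{lemma}\label{place}
 Fix $M$. Let $q$ be a sufficiently large prime, let
 $n\le q^2-q^{9/5}$, and let $d_1,\ldots,d_n\in[0,M]$ have sum $D$.
 There are $n$ disjoint cells in $\F_q^2$, of sizes
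 $t_\alpha\le\sqrt q$, such that those with $t_\alpha>1$ lie on
 $O(q^{3/4})$ verticals and, for every line $\ell$,
 \begin{equation*}
  \Bigl|\sum_\alpha\chi_{\alpha\ell}\frac{d_\alpha}{t_\alpha}
  -\frac Dq\Bigr|\le q^{-1/9}.
 \end{equation*}
\end{lemma}

\begin{proof}
Sort the $d_\alpha$ and cut the sequence into blocks of length $q$, the
last one possibly shorter. Call a block regular if it has full length
and its values differ by at most $q^{-1/4}$. The oscillations of the
blocks add up to at most $M$, so at most $Mq^{1/4}+1$ blocks are not
regular.

Give each regular block a vertical of its own, with one point for each
index. Each of the remaining $O(q^{5/4})$ indices receives a cell of
size $t:=\lfloor\sqrt q\rfloor$. As $t$ such cells fit on a vertical,
this takes $O(q^{3/4})$ further verticals. There is room for them,
because $n/q\le q-q^{4/5}$.

Let $f$ be the function on $\F_q^2$ which equals $d_\alpha/t_\alpha$ on
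the $\alpha$th cell and vanishes outside the cells. Its total sum is
$D$. Its oscillations $\omega_x$ on the verticals satisfy
\begin{equation*}
 \sum_x\omega_x^2\le Mq^{-1/4}+O(q^{3/4})\,M^2/t^2=O(q^{-1/4}).
\end{equation*}
Now translate the contents of each vertical by an independent, uniform
element of $\F_q$. The sum of $f$ along a fixed line becomes a sum of
independent variables with ranges of length $\omega_x$, and its mean is
$D/q$. By Hoeffding's inequality~\cite{hoe}, it deviates from the mean
by more than $q^{-1/9}$ with probability at most
\begin{equation*}
 2\exp\Bigl(-2q^{-2/9}\Big/\sum_x\omega_x^2\Bigr)
 \le2\exp(-cq^{1/36}),
\end{equation*}
where $c>0$ depends only on $M$. There are only $q^2$ lines, so some
choice of translations works for all of them.
\end{proof}

\begin{lemma}\label{second}
 Fix $M\ge1$. Let $\sigma_1,\ldots,\sigma_q\in[0,M]$ and let $r$ be a
 prime with $r^2\ge q$. There is a matrix $Q$ with $q$ orthonormal rows
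 and $r^2+\lceil2M\rceil r$ columns such that the row and column sums
 of $|Q|$ are $O(\sqrt r)$, and
 \begin{equation*}
  Q_{xj}\ge-r^{-3/2},\qquad
  \sum_x\sigma_xQ_{xj}^2\le
  \max\Bigl(\frac12,\ \frac1{r^2}\sum_x\sigma_x+\frac{2M}r\Bigr).
 \end{equation*}
\end{lemma}

\begin{proof}
We may assume $q=r^2$, by adding zeros to the $\sigma_x$ and deleting
the corresponding rows afterwards. Identify the indices $x$ with the
points of $\F_r^2$, filling the verticals one after another in
decreasing order of $\sigma_x$. Put $L:=\lceil2M\rceil$. For each line
$\ell$ take the column $r^{-1/2}(1_\ell-1/r)$. For each vertical take
$L$ copies of its indicator function, divided by $\sqrt{rL}$.

The rows are orthonormal by~(\ref{plane}), applied to one-point cells
in $\F_r^2$. The bounds on the entries and on the sums of $|Q|$ are
immediate. A column belonging to a vertical has
$\sum_x\sigma_xQ_{xj}^2\le M/L\le1/2$. The maximum of $\sigma$ on a
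vertical is at most its mean on the preceding one, so the sum of
$\sigma$ along a line is at most $M+r^{-1}\sum_x\sigma_x$. The column
of that line has squared entries at most $r^{-1}$ on the line and equal
to $r^{-3}$ off it. This gives the last estimate.
\end{proof}

\section{Non-existence below the threshold}\label{below}

We now show that a spectrum cannot collapse onto a non-integer point
without keeping a variance of at least one. No assumption is made on
the number of large eigenvalues.

\begin{theorem}\label{lower}
 Let $\tau>1$ not be an integer. Consider a sequence of attainable
 lists with $N\to\infty$ and $K/N\to\tau$, for which
 $N^{-1}\sum_{\alpha=1}^N\delta_{\lambda_\alpha}$ converges weakly to
 $\delta_\tau$. Then
 \begin{equation*}
  \liminf\frac1N\sum_{\alpha=1}^N(\lambda_\alpha-\tau)^2\ge1.
 \end{equation*}
\end{theorem}

\begin{proof}
We shall see that almost every measure of the family is either nearly
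degenerate or diffuse, that about $N$ at least must be diffuse, and
that each diffuse measure contributes nearly $1$ to the sum.

It is enough to consider subsequences on which
$\sum_\alpha(\lambda_\alpha-\tau)^2\le N$. Weak convergence and uniform
integrability then give $\sum_\alpha|\lambda_\alpha-\tau|^p=o(N)$ for
$1\le p<2$. The diagonal entries $s_\alpha$ of $S$ are obtained from
its eigenvalues by a doubly stochastic matrix. By convexity,
$\sum_\alpha|s_\alpha-\tau|^p=o(N)$ as well.

Let $F:=S-\mathrm{diag}(s_\alpha)$, and denote the trace norm by
$\|\cdot\|_1$. The singular values of $(S-\tau)A$ are
$|\lambda_\alpha-\tau|\sqrt{\lambda_\alpha}$, and the rows of
$\mathrm{diag}(s_\alpha-\tau)A$ have lengths
$|s_\alpha-\tau|\sqrt{s_\alpha}$. Since
$\sqrt x\le\sqrt\tau+|x-\tau|^{1/2}$, we get
\begin{equation}\label{FA}
 \|FA\|_1\le\sum_\alpha|\lambda_\alpha-\tau|\sqrt{\lambda_\alpha}
 +\sum_\alpha|s_\alpha-\tau|\sqrt{s_\alpha}=o(N).
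\end{equation}
The positivity of $A$ gives $F_{\alpha\beta}\ge A_{\alpha i}A_{\beta i}$
for $\alpha\ne\beta$ and every $i$. Therefore
\begin{equation}\label{pos}
 (FA)_{\alpha i}\ge A_{\alpha i}(1-\mu_{i\alpha}).
\end{equation}

Fix $0<\eta<1/2$ and call a mass $\mu_{i\alpha}$ \emph{intermediate} if
it lies in $[\eta,1-\eta]$. Let $H_{\alpha i}:=A_{\alpha i}$ if
$\mu_{i\alpha}$ is intermediate and $s_\alpha\le\tau+1$, and
$H_{\alpha i}:=0$ otherwise. Then
$H_{\alpha i}\le\mu_{i\alpha}/\sqrt\eta$, so all row and column sums of
$H$ are at most $(\tau+1)/\sqrt\eta$. The same bound holds for $\|H\|$.
By (\ref{FA}) and~(\ref{pos}),
\begin{equation*}
 \eta\sum_{\alpha,i}H_{\alpha i}^2\le\Tr H^*FA
 \le\|H\|\,\|FA\|_1=o(N).
\end{equation*}
The rows with $s_\alpha>\tau+1$ carry a total mass of at most
$(\tau+1)\sum_\alpha|s_\alpha-\tau|=o(N)$. Thus the intermediate masses
add up to $o(N)$, and only $o(N)$ measures have one. Every other
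measure is either \emph{concentrated}, with one mass above $1-\eta$, or
\emph{diffuse}, with all masses below $\eta$.

Let $k$ be the number of measures that are not concentrated. If the
column $a$ of $A$ belongs to a measure concentrated at $\alpha$, then
\begin{equation*}
 \|aa^*-e_\alpha e_\alpha^*\|_1=2\sqrt{1-a_\alpha^2}\le2\sqrt\eta.
\end{equation*}
Hence $S=T+X+Y$, where $T$ is diagonal with integer entries,
$\|X\|_1\le2K\sqrt\eta$ and $Y$ has rank at most $k$. Let $\Delta>0$ be
the distance from $\tau$ to the integers. All singular values of
$T-\tau$ are at least $\Delta$, so $T-\tau+Y$ has at least $N-k$
singular values of that size or more. It follows that
\begin{equation*}
 \Delta(N-k)\le\|S-\tau-X\|_1\le o(N)+2K\sqrt\eta.
\end{equation*}
The number of diffuse measures is therefore at least
$(1-2\tau\sqrt\eta/\Delta-o(1))N$.

Using positivity once more, we conclude that
\begin{align*}
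 \sum_\alpha(\lambda_\alpha-\tau)^2
 &\ge\sum_{\alpha\ne\beta}S_{\alpha\beta}^2
 \ge\sum_i\sum_{\alpha\ne\beta}\mu_{i\alpha}\mu_{i\beta}
 =\sum_i\Bigl(1-\sum_\alpha\mu_{i\alpha}^2\Bigr)\\
 &\ge(1-\eta)\bigl(1-2\tau\sqrt\eta/\Delta-o(1)\bigr)N.
\end{align*}
Now let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{corollary}\label{sharp}
 Let $\tau>1$ not be an integer.
 \begin{itemize}
  \item[(a)] For $0<\varepsilon<1$ there is a $\delta>0$ such that, for
  large $N$, no list with $\lambda_1\le(1-\varepsilon)\sqrt N$ and
  $\lambda_2,\ldots,\lambda_N\in[\tau-\delta,\tau+\delta]$ is
  attainable.
  \item[(b)] If $K/N\to\tau$, the least $\lambda_1$ of an attainable
  flat list with sum $K$ is $(1+o(1))\sqrt N$.
 \end{itemize}
\end{corollary}

\begin{proof}
If (a) failed, there would be counterexamples with $N\to\infty$ and
$\delta\to0$. They satisfy the hypotheses of Theorem~\ref{lower}, but
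$\sum_\alpha(\lambda_\alpha-\tau)^2\le((1-\varepsilon)^2+o(1))N$. In~(b),
$\lambda_1=O(\sqrt N)$ implies $\lambda_2=(K-\lambda_1)/(N-1)\to\tau$.
The lower bound thus follows from~(a), and the upper bound from
Theorem~\ref{exist}.
\end{proof}

Part (b) also shows that the constant in Theorem~\ref{lower} is
optimal. Let us compare it with the two constructions mentioned in the
introduction.

A matrix of rank at most $N$ generated by a Soules basis has rows in at
most $N$ different directions; see the description of these bases
in~\cite[Theorem~2.8]{es}. The family then contains at most $N$
distinct measures. Merging equal columns of $A$ gives a Gram matrix of
size at most $N$, with the same non-zero eigenvalues and with the
multiplicities on its diagonal. So $\lambda_N\le\lfloor K/N\rfloor$,
and a flat list has $\lambda_1\ge K-(N-1)\lfloor K/N\rfloor$, which is
of order $N$.

For the uniform measures on the $K$ blocks of a $2$-design with block
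size $k\ge2$, one has $\lambda_1=Kk/N$. Every pair of points is
covered, so $Kk(k-1)\ge N(N-1)$ and $\lambda_1^2\ge K(N-1)/N$. Designs
therefore miss the optimum by an asymptotic factor of at least
$\sqrt\tau$.

\section{Limiting distributions}\label{limits}

In this section $K/N\to\tau$, where $\tau$ is any positive number. Let
$\mathcal R_\tau$ be the set of probability measures $\rho$ on
$[0,\infty)$ with
\begin{equation*}
 \int x\,\rd\rho(x)\le1,\qquad \rho(\{0\})\ge1-1/\tau.
\end{equation*}
We write $\rho_*$ for the dilated Marchenko--Pastur law to which
$\E\rho_K$ converges for uniformly random
measures~\cite[Theorem~1]{fs}.

\begin{theorem}\label{laws}
 A probability measure $\rho$ is the weak limit of $\rho_K$ for some
 sequence of families if and only if $\rho\in\mathcal R_\tau$.

 Suppose that the $K$ measures are independent and uniform on the
 simplex. For each weak neighbourhood $U$ of a measure
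 $\rho\in\mathcal R_\tau$ there is a $C$ such that, for large $N$,
 \begin{equation*}
  \P(\rho_K\in U)\ge\re^{-CN^2}.
 \end{equation*}
 If $\rho\ne\rho_*$ and $U$ is small enough, then also
 $\P(\rho_K\in U)\le\re^{-cN^2}$ for some $c>0$ and large $N$.
\end{theorem}

\begin{proof}
The two conditions are necessary because $G$ has trace $K$ and rank at
most $N$. The set of limits is closed, by a diagonal argument. After
truncating $\rho$ and mixing it with a small multiple of $\delta_0$, we
may therefore assume that it is supported in some $[0,M]$, that its
mean is less than $1$, and that
\begin{equation*}
 \rho((0,\infty))<s<\min(1,1/\tau)
\end{equation*}
for some $s$. Put $n:=\lfloor sK\rfloor$. Choose
$\lambda_2,\ldots,\lambda_n\in[0,M]$ so that the empirical distribution
of these numbers together with $K-n$ zeros tends to $\rho$. Then
$\lambda_1:=K-\lambda_2-\cdots-\lambda_n$ is of order $K$, and
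Theorem~\ref{exist} realises the list on $n\le N$ points.

For the random model, we can write $A_{\alpha i}=|\zeta_{i\alpha}|$,
where the $\zeta_i$ are independent and uniform on the unit sphere of
$\mathbb C^N$. Let $f$ be smooth with compact support, let $L$ be a
Lipschitz constant of $x\mapsto f(x^2)$, and put
$\Psi:=\int f\,\rd\rho_K$. The Euclidean distance between the ordered
singular values of two matrices is at most their Hilbert--Schmidt
distance~\cite{mir}. Hence
\begin{equation}\label{lip}
 |\Psi(\zeta)-\Psi(\zeta')|\le
 L\Bigl(\frac1K\sum_i\|\zeta_i-\zeta_i'\|^2\Bigr)^{1/2}.
\end{equation}

Let $a_1,\ldots,a_K$ be the columns of a deterministic family whose
eigenvalue distribution tends to $\rho$. The set $U$ contains a
neighbourhood defined by finitely many functions $f$ as above.
By~(\ref{lip}), there is a fixed $\delta\in(0,1)$ such that, for large
$N$, $\rho_K\in U$ whenever $\|\zeta_i-a_i\|\le\delta$ for all $i$. The
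sphere is covered by at most $(3/\delta)^{2N}$ caps of radius $\delta$.
This event thus has probability at least $(\delta/3)^{2NK}$, which
proves the lower bound.

The upper bound follows the method of Guionnet and Zeitouni~\cite{gz}.
On a compact connected manifold with Ricci curvature at least
$\kappa>0$, a $1$-Lipschitz function deviates from its mean by more
than $t$ with probability at most $2\exp(-\kappa t^2/2)$~\cite{led}.
Our product of spheres has $\kappa=2N-2$, so (\ref{lip}) gives
\begin{equation}\label{conc}
 \P(|\Psi-\E\Psi|>t)\le2\exp\bigl(-(N-1)Kt^2/L^2\bigr).
\end{equation}
It suffices to apply this to an $f$ whose integrals against $\rho$ and
$\rho_*$ differ.
\end{proof}

The estimate $\exp(-cN^{3/2})$ in~\cite{fs} is derived from Lemma~6 of
that paper, which cannot hold as stated: for exponential variables it
contradicts the law of large numbers. By~(\ref{conc}), the estimate and
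the almost sure convergence deduced from it are nevertheless correct.
Theorem~\ref{laws} shows that $N^2$ is the best possible order in the
exponent.

\end{document}
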